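# Sharp uniqueness estimates and the convex hull property: k-centra in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-centrum of $n$ points of a real normed space $X$ minimizes the average of the $k$ largest distances to them. Papini and Puerto [J. Math. Anal. Appl., doi:10.1016/j.jmaa.2003.11.011] proved that in a strictly convex space there is at most one $k$-centrum, unless $k$ is even and $k$ of the points are collinear. We strengthen their theorem to an inequality valid in every normed space of dimension at least two. It involves a convex minorant of the modulus of convexity, and for each $k$ no other convex function can be used. For odd $k$ and uniformly convex $X$, it bounds the diameter of the set of approximate $k$-centra, independently of $n$ and with no non-collinearity assumption. We also determine, for $\dim X\ge3$, $n\ge4$ and every $k$, the spaces where any $n$ points have a $k$-centrum in their convex hull. They are the inner product spaces, except when $k=n=4$ and $\dim X=3$; in that case there are others, which we characterize. This classification is proved for all symmetric norms of the $n$ distances.

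## 1. Introduction

Let $X$ be a real normed space with $\dim X\ge2$, and let $A=(a_1,\dots,a_n)$ be a family of points of $X$, repetitions being allowed. For weights $w_1\ge\dots\ge w_n\ge0$ with sum $1$, put

$$r_w(A,x)=\max_\pi\sum_{i=1}^n w_i\|x-a_{\pi(i)}\|,\qquad r_w(A)=\inf_{x\in X}r_w(A,x),$$

where $\pi$ runs over the permutations of $\{1,\dots,n\}$. Write $s_w(A,\varepsilon)=\{x: r_w(A,x)\le r_w(A)+\varepsilon\}$ and $s_w(A)=s_w(A,0)$. When $w=(\frac1k,\dots,\frac1k,0,\dots,0)$ we use the index $k$ instead of $w$. The elements of $s_k(A)$ are the *$k$-centra* of $A$; they are Chebyshev centers for $k=1$ and medians for $k=n$.

More generally, let $\gamma$ be a *symmetric norm* on $\mathbb R^n$, that is, one invariant under permutations and sign changes of the coordinates. Put $r_\gamma(A,x)=\gamma(\|x-a_1\|,\dots,\|x-a_n\|)$, denote its infimum by $r_\gamma(A)$, and call its minimizers *$\gamma$-centers*. Every $r_w$ has this form. We say that $X$ has the *hull property for $\gamma$* if every $A\in X^n$ has a $\gamma$-center in its convex hull $\operatorname{co}(A)$.

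Extending results of Zalgaller [17], Papini and Puerto [15, Theorem 3.1] showed that, in a strictly convex space, two distinct $k$-centra can exist only if $k$ is even and the line joining them contains $k$ points of $A$. Uniform versions are known in the extreme cases. For Chebyshev centers in uniformly convex spaces see Amir [1]. For Euclidean medians, Minsker and Strawn [12, Theorem 2.3] prove quadratic growth, with a constant that degenerates as the points approach a line. Our Theorem 3.1 is a sharp inequality, for all $k$ and all norms, which contains both parts of the theorem of Papini and Puerto. For odd $k$ it does not degenerate on collinear families.

Planes and Hilbert spaces have the hull property for $k$-centra [15, Theorem 3.5]. If $\dim X\ge3$, the hull property is known to force an inner product for Chebyshev centers [9,11], for medians of all finite sets [6,13], for medians of three points [3], and for $3$-centra of $n$ points [15, Proposition 3.1]. Pakhrou [14] proved the same for every symmetric norm on $\mathbb R^3$; see [8] for a recent refinement for medians of three points. Theorem 3.3 treats every symmetric norm on $\mathbb R^n$, for every $n\ge4$. There is exactly one exception, the medians of four points in dimension three, and it is described in Theorem 3.2.

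## 2. Preliminary results

Recall the modulus of convexity

$$\delta_X(t)=\inf\{1-\tfrac12\|u+v\|:\ \|u\|=\|v\|=1,\ \|u-v\|\ge t\},\qquad 0\le t\le2.$$

Throughout, $\varphi:[0,2]\to[0,1]$ is a convex function with $\varphi(0)=0$; such a function is nondecreasing. We set $\omega(b,e)=b\,\varphi(e/b)$ for $0\le e\le2b$, with $\omega(0,0)=0$.

**Remark 2.1.** The function $\omega$ is positively homogeneous and, by convexity of $\varphi$, subadditive. For $s\ge0$ we have

$$\omega(b,e)\le e/2,\qquad \omega(b+s,e)\le\omega(b,e)\le\omega(b+s,e+2s).\tag{1}$$

These inequalities follow, in order, from $\varphi(t)\le t/2$, from $\omega(s,0)=0$, and from the monotonicity of $\varphi$.

For each $t_0\in(0,2]$, the function

$$\varphi(t)=\tfrac12\,\delta_X(t_0)\max\{t-t_0,0\}\tag{2}$$

satisfies $\varphi\le\delta_X$. In $L_p$, $2\le p<\infty$, the same is true of $\varphi(t)=1-(1-(t/2)^p)^{1/p}$, by Clarkson's inequality [5].

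The first proposition is a standard refinement of the triangle inequality, in the spirit of [5].

**Proposition 2.1.** *Let $\varphi\le\delta_X$ and $u,v\in X$. Put $b=\min\{\|u\|,\|v\|\}$ and $e=\|u-v\|-\big|\|u\|-\|v\|\big|$. Then $0\le e\le2b$ and*

$$\tfrac12\|u+v\|\le\tfrac12(\|u\|+\|v\|)-\omega(b,e).$$

**Proof.** The bounds on $e$ and the case $b=0$ follow from the triangle inequality. Suppose $0<b=\|v\|\le\|u\|$ and let $u'=bu/\|u\|$. Then $\|u-u'\|=\|u\|-b$, so $\|u'-v\|\ge e$. Hence $\frac12\|u'+v\|\le b-\omega(b,e)$, and it remains to add $\frac12\|u-u'\|$. □

We now prepare the study of the hull property.

**Remark 2.2.** The hull property means that $\min_{x\in\operatorname{co}(A)}r_\gamma(A,x)=r_\gamma(A)$ for all $A$. Both sides are Lipschitz functions of $A\in X^n$, so it suffices to test families of distinct points. The property is inherited by subspaces.

Call $c\in(0,\infty)^n$ *admissible* if the maximum of $\sum c_it_i$ over $\{t:\gamma(t)\le1\}$ is attained at a point whose coordinates are all positive.

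**Remark 2.3.** Averaging a maximizer over all permutations shows that $(1,\dots,1)$ is admissible.

Suppose that $n=4$ and $\gamma$ is not a multiple of the $\ell_1$ norm. Then *there is $\beta>1$ such that $(1,1,1,s)$ is admissible for $1\le s\le\beta$.* To see this, normalize $\gamma(1,1,1,1)=4$. Averaging gives $\gamma\ge\|\cdot\|_1$. So $\beta=\gamma(0,0,0,1)>1$, since otherwise the triangle inequality would give $\gamma=\|\cdot\|_1$. Let $1<s\le\beta$. The maximum $M$ in question is at least $(3+s)/4>1$, and it is attained at a point $(a,a,a,b)$ with $a,b\ge0$. If $b=0$ then $M=3a\le1$, and if $a=0$ then $M=sb\le\beta b\le1$. Thus $a,b>0$.

**Proposition 2.2.** *Let $X$ be finite-dimensional, and let $Y$ be a subspace such that every $A\in Y^n$ has a $\gamma$-center lying in $Y$. Suppose that $g_1,\dots,g_n\in Y^*$ have sum $0$ and that $(\|g_1\|,\dots,\|g_n\|)$ is admissible. Then the $g_i$ have norm-preserving extensions $f_i\in X^*$ with sum $0$.*

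**Proof.** Let $t$ be a maximizer with positive coordinates, and put $M=\sum t_i\|g_i\|$. The function $A\mapsto r_\gamma(A)$ is a seminorm on $X^n$, being the distance to the diagonal in the norm $\gamma(\|a_1\|,\dots,\|a_n\|)$. If $A\in Y^n$ and $y\in Y$ is a $\gamma$-center of $A$, then

$$\sum g_i(a_i)=\sum g_i(a_i-y)\le M\,r_\gamma(A).$$

By the Hahn–Banach theorem, there are extensions $f_i$ of $g_i$ with $\sum f_i(a_i)\le M\,r_\gamma(A)$ for all $A\in X^n$. Taking $A$ on the diagonal gives $\sum f_i=0$.

Now choose $a_i$ with $\|a_i\|=t_i$ and $f_i(a_i)=t_i\|f_i\|$. Then $r_\gamma(A)\le\gamma(t)\le1$, so $\sum t_i\|f_i\|\le\sum t_i\|g_i\|$. Since $t_i>0$ and $\|f_i\|\ge\|g_i\|$, every norm is preserved. □

Proposition 2.2 leads to a Cauchy equation restricted to a sphere. Equations of this kind on smooth submanifolds are studied by Charalambides [4]. We need the unit sphere of an arbitrary norm, so we give a direct proof. It uses a theorem of Anderson and Klee [2]: *the non-smooth boundary points of a convex body in $\mathbb R^3$ form a set of $\sigma$-finite one-dimensional Hausdorff measure.*

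**Proposition 2.3.** *Let $Z$ be a normed space with $2\le\dim Z<\infty$ and unit sphere $S$. Let $h:Z\to\mathbb R$ be continuous, with $h(tz)=th(z)$ for all real $t$. Suppose that*

$$g_1+\dots+g_n=0\ \Longrightarrow\ h(g_1)+\dots+h(g_n)=0\tag{3}$$

*for all $g_1,\dots,g_n\in S$. Then $h$ is linear in each of the following cases:*

(a) *$n\ge5$;*

(b) *$n=4$ and, for some $\epsilon\in(0,1]$, (3) also holds when $g_1,g_2,g_3\in S$ and $1\le\|g_4\|\le1+\epsilon$;*

(c) *$n=4$ and $\dim Z=3$.*

**Proof.** Let $D=\{z:\|z\|\le2\}$. For $z\in D$, the function $g\mapsto\|z-g\|$ takes both a value $\le1$ and a value $\ge1$ on the connected set $S$. So $z$ is a sum of two unit vectors. By induction, it is a sum of $j$ unit vectors for each $j\ge2$.

Writing $-(g+g')$ as a sum of $n-2$ unit vectors, we see from (3) that

$$\Phi(g+g')=h(g)+h(g')\qquad(g,g'\in S)$$

defines a function on $D$. It is odd, and it is continuous because $S$ is compact. Note that $\Phi(g-g')=h(g)-h(g')$.

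(a) Let $\|z\|,\|z'\|\le1$. Write $z'=g-g'$, $z+z'=g_1+g_2$ and $z=g_3+g_4$ with unit vectors. Then $g_1+g_2+g'=g_3+g_4+g$. This vector lies in $D$, so its opposite is a sum of $n-3$ unit vectors. By (3), $\Phi(z+z')+h(g')=\Phi(z)+h(g)$, that is,

$$\Phi(z+z')=\Phi(z)+\Phi(z').$$

Being continuous, $\Phi$ is the restriction of a linear functional. As $h(g)=\Phi(2g)/2$ on $S$, the function $h$ is linear.

(b) Let $g\in S$, $\|z\|\le\epsilon$ and $\|g+z\|\ge1$. Write $z=g_1+g_2$ with unit vectors and apply (3) to $g_1,g_2,g,-g-z$. This gives $h(g+z)=h(g)+\Phi(z)$. For $z\neq0$, the choice $g=z/\|z\|$ shows that $\Phi(z)=h(z)$. By homogeneity and oddness,

$$h(u)-h(v)=h(u-v)\quad\text{whenever }\|u-v\|\le\epsilon\min\{\|u\|,\|v\|\}.$$

If $u,v$ are linearly independent, divide $[v,u]$ into $N$ equal parts. For large $N$ we get $h(u)-h(v)=Nh((u-v)/N)=h(u-v)$. For dependent $u,v$ this identity follows from homogeneity.

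(c) For a smooth point $g\in S$, let $\nu_g$ be the derivative of the norm at $g$. Call three smooth points $g_1,g_2,g_3$ a *frame* if the $\nu_{g_i}$ are linearly independent. Smooth points are dense in $S$, so the $\nu_g$ span $Z^*$, and every smooth point belongs to a frame. In a frame we have $\|g_i-g_j\|<2$: otherwise a functional norming $g_i-g_j$ would equal both $\nu_{g_i}$ and $-\nu_{g_j}$.

Fix a frame, and let $T=(\nu_{g_i})_{i\le3}:Z\to\mathbb R^3$. For $v_1,v_2,v_3\in Z$ put $N(z)=(\|g_i+v_i+z\|-1)_{i\le3}$. Then

$$\|z-T^{-1}N(z)\|\le o(\|z\|)+C\max_i\|v_i\|,$$

where $C$ and the term $o(\|z\|)$ do not depend on the $v_i$. For all sufficiently small $v_i$, the map $z\mapsto z-T^{-1}N(z)$ therefore sends a small closed ball into itself. By Brouwer's theorem there is $z$ such that all three points $g_i+v_i+z$ lie on $S$.

Put $\Phi_{ij}(u)=\Phi(g_i-g_j+u)-\Phi(g_i-g_j)$. Taking $(v_1,v_2,v_3)=(u,0,-v)$ and evaluating $\Phi$ on the differences of the three points, we obtain

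$$\Phi_{12}(u)+\Phi_{23}(v)=\Phi_{13}(u+v)$$

for all small $u,v$. These functions are continuous and vanish at $0$. Hence near $0$ they all coincide with one linear functional $\lambda$.

Any two members of the frame determine $\lambda$, in either order since $\Phi$ is odd. By the exchange lemma for bases, any two frames are joined by a chain of frames in which one member changes at a time. So $\lambda$ is the same for all frames.

If $g\in S$ is close to the member $g_1$ of a frame, then $h(g)-h(g_1)=\Phi_{12}(g-g_1)=\lambda(g-g_1)$. Thus $\psi=(h-\lambda)|_S$ is constant near each smooth point. In particular it takes only countably many values at smooth points.

Suppose $\psi\ne0$. As $\psi$ is odd, there is $p\in S$ with $\psi(p)=-\psi(-p)>0$. For $|c|<\psi(p)$, the compact set $L_c=\psi^{-1}(c)$ avoids $\pm p$ and meets every half-plane bounded by $\mathbb Rp$. Let $Q:Z\to Z/\mathbb Rp$ be the quotient map. Then $g\mapsto Qg/\|Qg\|$ is a Lipschitz map of $L_c$ onto the unit circle of $Z/\mathbb Rp$, so $L_c$ has positive one-dimensional measure. Uncountably many of the disjoint sets $L_c$ consist of non-smooth points, contrary to the theorem of Anderson and Klee. Hence $h=\lambda$. □

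## 3. General results on uniqueness and localization

We begin with uniqueness. The role of the parity of $k$ is played by

$$\kappa(w)=\min\Big\{\Big|\sum\theta_iw_i\Big|:\ \theta_i=\pm1\Big\}.$$

For $k$-centra, $\kappa=1/k$ if $k$ is odd and $\kappa=0$ if $k$ is even. The failure of collinearity with two given points $x,y$ is measured by

$$e_i=\|x-y\|-\big|\|x-a_i\|-\|y-a_i\|\big|,\qquad e_w=\min_\pi\sum w_ie_{\pi(i)}.$$

For $k$-centra, $e_w$ is the average of the $k$ smallest $e_i$.

**Theorem 3.1.** *Let $\varphi:[0,2]\to[0,1]$ be convex, with $\varphi\le\delta_X$. Let $x,y\in X$, $d=\|x-y\|>0$, and*

$$\rho\ge\max\{r_w(A,x),r_w(A,y)\},\qquad 0\le\eta\le\max\{\kappa(w)d,\ e_w\}.$$

*Then*

$$r_w\Big(A,\frac{x+y}2\Big)\le\rho-\omega\Big(\rho-\frac{d-\eta}2,\ \eta\Big)\le\rho\Big(1-\varphi\Big(\frac\eta\rho\Big)\Big).\tag{4}$$

*In particular, for $k$-centra with $k$ odd, every $n\ge k$ and every $A$,*

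$$r_k\Big(A,\frac{x+y}2\Big)\le\rho\Big(1-\varphi\Big(\frac{\|x-y\|}{k\rho}\Big)\Big).$$

*Conversely, fix any $k\ge1$ and a convex $\varphi:[0,2]\to[0,1]$ with $\varphi(0)=0$. If the first inequality in (4) always holds for $r_k$ and families of $k$ points, then $\varphi\le\delta_X$.*

**Proof.** Let $m=(x+y)/2$, and number the points by decreasing distance from $m$. Put $\alpha_i=\|x-a_i\|$, $\beta_i=\|y-a_i\|$, and

$$b=\sum w_i\min\{\alpha_i,\beta_i\},\qquad e=\sum w_ie_i,\qquad \tau=\rho-\tfrac12\sum w_i(\alpha_i+\beta_i).$$

Both $\sum w_i\alpha_i$ and $\sum w_i\beta_i$ are at most $\rho$. Hence $\eta\le d\le2\rho$, so the terms of (4) are defined, and its second inequality follows from (1). Moreover, since $|\alpha_i-\beta_i|=d-e_i$,

$$2\tau\ge\Big|\sum w_i(\alpha_i-\beta_i)\Big|\ge\max\{0,\ \kappa(w)d-e\}.\tag{5}$$

Apply Proposition 2.1 to $x-a_i$ and $y-a_i$, and sum with the weights $w_i$. By homogeneity and subadditivity of $\omega$,

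$$r_w(A,m)\le\rho-\tau-\omega(b,e).$$

Let $R=\rho-(d-\eta)/2$. It remains to prove that $\omega(R,\eta)\le\omega(b,e)+\tau$. From $2\min\{\alpha_i,\beta_i\}=\alpha_i+\beta_i-d+e_i$ we get

$$R=b+\tau+\frac{\eta-e}2.$$

If $e\ge\eta$, then (1) gives

$$\omega(R,\eta)\le\omega\Big(R+\frac{e-\eta}2,\ e\Big)=\omega(b+\tau,e)\le\omega(b,e).$$

If $e<\eta$, then $\eta\le\kappa(w)d$, because $e_w\le e$. By (5), $s=\eta-e\le2\tau$, and so $R\ge b+s$. Therefore

$$\omega(R,\eta)\le\omega(b+s,e+s)\le\omega(b,e)+\omega(s,s)\le\omega(b,e)+\tau.$$

This proves (4).

For the converse, let $j=1$ if $k$ is odd and $j=2$ if $k$ is even. Given distinct unit vectors $x,y$, let $A$ consist of $j$ copies of $0$ and $(k-j)/2$ copies of each of $x$ and $y$. We may take $k\rho=j+(k-j)d/2$ and $\eta=e_w=jd/k$. Then $R=j/k$ and $kr_k(A,m)=j\|m\|+(k-j)d/2$. The first inequality in (4) becomes $\|m\|\le1-\varphi(d)$. As $\varphi$ is nondecreasing, $\varphi\le\delta_X$. □

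The next corollary contains [15, Theorem 3.1], and identifies all the weights for which uniqueness is unconditional.

**Corollary 3.1.** *Let $X$ be strictly convex, and let $w$ have exactly $k$ nonzero entries. If $s_w(A)$ contains distinct points $x,y$, then $\kappa(w)=0$, and at least $k$ of the $a_i$ lie on the line through $x$ and $y$, outside the open segment $(x,y)$. If $\kappa(w)=0$, then $s_w(A)$ contains a nontrivial segment for some set $A$ of $n$ distinct points.*

**Proof.** For the first claim we may assume that $X$ is finite-dimensional, so that $\delta_X>0$ on $(0,2]$. Take $\rho=r_w(A)$ and $\eta=\max\{\kappa(w)d,e_w\}$. If $\eta>0$, use the function (2) with $t_0<\eta/\rho$. Then (4) gives $r_w(A,\frac{x+y}2)<r_w(A)$, which is impossible. So $\kappa(w)=0$, and $e_i=0$ for at least $k$ indices. By strict convexity, $e_i=0$ means that $x\in[a_i,y]$ or $y\in[a_i,x]$.

Now let $\sum\theta_iw_i=0$ with $\theta_i=\pm1$. Take a unit vector $u$, a functional $f$ norming it, and $a_i=\theta_i(n+1-i)u$. For every $x$,

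$$r_w(A,x)\ge\sum w_i\theta_if(a_i-x)=\sum w_i(n+1-i),$$

with equality when $x=tu$, $|t|\le\frac12$. □

For approximate minimizers we obtain bounds that involve $A$ only through $r_w(A)$. For $k=1$, compare [1].

**Corollary 3.2.** *Let $\kappa=\kappa(w)>0$, $r=r_w(A)$ and $\varepsilon>0$. Whenever $\delta_X(t)>0$,*

$$\operatorname{diam}s_w(A,\varepsilon)\le\frac1\kappa\Big(t(r+\varepsilon)+\frac{2\varepsilon}{\delta_X(t)}\Big).$$

*In $L_p$, $2\le p<\infty$,*

$$\operatorname{diam}s_w(A,\varepsilon)\le\frac2\kappa\big((r+\varepsilon)^p-r^p\big)^{1/p}.\tag{6}$$

*For each fixed odd $k$, the space $X$ is uniformly convex if and only if $\operatorname{diam}s_k(A,\varepsilon)\to0$ as $\varepsilon\to0$, uniformly over all $n\ge k$ and all $A\in X^n$ with $r_k(A)\le1$.*

**Proof.** For distinct $x,y\in s_w(A,\varepsilon)$, apply (4) with $\rho=r+\varepsilon$ and $\eta=\kappa d$. This gives $\rho\,\varphi(\kappa d/\rho)\le\varepsilon$. The two functions $\varphi$ of Remark 2.1 yield the two bounds, and the first bound gives the "only if" part.

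For the "if" part, let $u,v$ be unit vectors and $z=(u+v)/2$. Let $A$ consist of $(k+1)/2$ copies of each of $z$ and $-z$. Then $r_k(A,x)\ge r_{k+1}(A,x)\ge\|z\|$, with equality at $x=0$. The points $\pm(u-v)/2$ are at distance $1$ from both $z$ and $-z$. Hence $\|u-v\|\le\operatorname{diam}s_k(A,1-\|z\|)$, and uniform convexity follows. □

**Remark 3.1.** For odd $k$, the factor $1/\kappa=k$ in (6) has the right order already in the Euclidean plane. Let $k\ge3$ and $q=1/(k-1)$. Let $A$ consist of $(0,1)$ and $(k-1)/2$ copies of each of the points $q(\pm\sqrt{1-q^2},-q)$. The unit vectors from the origin to these points add up to $0$, so the origin is the median. Moreover $kr_k(A,(t,0))=2+t^2+o(t^2)$. As $\varepsilon\to0$, the diameter of $s_k(A,\varepsilon)$ is thus at least $(2+o(1))\sqrt{k\varepsilon}$, while the bound (6) is $(4+o(1))\sqrt{k\varepsilon}$.

We pass to localization, starting with the exceptional case. Consider the condition

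$$\sum_{i=1}^3\|p-a_i\|\le\|x-p\|+\sum_{i=1}^3\|x-a_i\|\quad\text{for all }x,a_1,a_2,a_3\in X,\ p\in\operatorname{co}\{a_1,a_2,a_3\}.\tag{7}$$

It says that a point $p$ of a triangle is a median of the family formed by $p$ and the vertices. In the Euclidean plane this goes back to Fagnano. It holds in every normed plane; see Plastria [16].

**Theorem 3.2.** *Let $\dim X=3$. Every four points of $X$ have a median in their convex hull if and only if (7) holds. This is the case for every three-dimensional subspace of $L_1$, and in particular for $\ell_p^3$, $1\le p\le2$.*

**Proof.** Assume the hull property and let $p\in\operatorname{co}\{a_1,a_2,a_3\}$. The family $(a_1,a_2,a_3,p)$ lies in a plane, and this plane contains one of its medians. By the planar case of (7), $p$ minimizes the sum of distances on this plane. So $p$ is a median in $X$, which is (7).

Conversely, assume (7), and let $F(x)=\sum_{i=1}^4\|x-a_i\|$. Fix $x\in X$. By Radon's theorem, the five points $x,a_1,\dots,a_4$ split into two nonempty groups whose convex hulls share a point $p$. Clearly $p\in\operatorname{co}(A)$. Since $\operatorname{co}(A)$ is compact, it suffices to show that $F(p)\le F(x)$. Up to renumbering, there are four possibilities for the group containing $x$.

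*The group is $\{x\}$.* Then $p=x$.

*The group is $\{x,a_4\}$.* Then $p\in\operatorname{co}\{a_1,a_2,a_3\}$ and $\|p-a_4\|=\|x-a_4\|-\|x-p\|$. Adding this equality to (7) gives the claim.

*The group is $\{x,a_3,a_4\}$.* Then $p\in[a_1,a_2]$, so $\|p-a_1\|+\|p-a_2\|\le\|x-a_1\|+\|x-a_2\|$. The convex function $\|\cdot-a_3\|+\|\cdot-a_4\|$ attains its maximum over $\operatorname{co}\{x,a_3,a_4\}$ at $x$, which takes care of the other two terms.

*The group is $\{x,a_1,a_2,a_3\}$.* Then $p=a_4=(1-t)x+tq$ with $q\in\operatorname{co}\{a_1,a_2,a_3\}$ and $t\in[0,1]$. Put $G=\sum_{i\le3}\|\cdot-a_i\|$. By convexity and (7),

$$F(p)=G(p)\le(1-t)G(x)+tG(q)\le G(x)+t\|x-q\|=F(x).$$

Finally, (7) holds on the real line: $p$ lies between two of the $a_i$, and the triangle inequality handles the third. Integrating, we obtain (7) in $L_1$. It is classical that $\ell_p^3$ embeds isometrically in $L_1$ for $1\le p\le2$. □

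**Remark 3.2.** Condition (7) fails in $\ell_\infty^3$. Let the $a_i$ be the permutations of $(2,-1,-1)$, and take $p=0$, $x=(\frac12,\frac12,\frac12)$. The left side is $6$ and the right side is $5$.

To show that there is no other exception we use two classical results.

- (Ewald, Larman and Rogers [7].) *The directions of the segments lying on the boundary of a convex body in $\mathbb R^m$ form a null subset of the unit sphere.*
- (James [10], after Blaschke and Kakutani.) *If a real normed space has dimension at least three and every closed hyperplane through $0$ is the range of a norm-one projection, then it is an inner product space.*

Reducing to the second result is the usual route in this subject; in [13] its hypothesis is likewise checked first on a dense set of planes.

**Theorem 3.3.** *Let $\dim X\ge3$, let $n\ge4$, and let $\gamma$ be a symmetric norm on $\mathbb R^n$. Then $X$ has the hull property for $\gamma$ if and only if at least one of the following holds:*

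(i) *$X$ is an inner product space;*

(ii) *$n=4$, $\gamma$ is a multiple of the $\ell_1$ norm, $\dim X=3$, and $X$ satisfies (7).*

**Proof.** In an inner product space, the metric projection onto the compact set $\operatorname{co}(A)$ increases none of the distances to the $a_i$. So (i) implies the hull property. Theorem 3.2 settles the case of four-point medians in dimension three. We exclude that case, assume the hull property, and prove (i).

If $n=4$ and $\gamma$ is a multiple of the $\ell_1$ norm, let $W$ be any four-dimensional subspace of $X$. Otherwise let $W$ be any three-dimensional subspace. Then $W$ has the hull property. By the parallelogram law, it suffices to show that $W$ is an inner product space.

Take a nonzero $\ell\in W^*$ that is parallel to no segment on the unit sphere of $W^*$, and let $Y=\ker\ell$. Two distinct norm-preserving extensions of a unit functional on $Y$ would be the endpoints of such a segment. So each $g\in Y^*$ has a unique norm-preserving extension $Eg\in W^*$. By uniqueness, $E(tg)=tEg$ for real $t$. By uniqueness and compactness, $E$ is continuous.

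Fix $u\in W\setminus Y$ and put $h(g)=(Eg)(u)$ on $Z=Y^*$. By Proposition 2.2, the implication (3) holds whenever $(\|g_1\|,\dots,\|g_n\|)$ is admissible. In view of Remark 2.3, Proposition 2.3 applies. We use (a) if $n\ge5$, (b) if $n=4$ and $\gamma$ is not a multiple of the $\ell_1$ norm, and (c) otherwise.

Thus $h(g)=g(y_0)$ for some $y_0\in Y$. Define a projection of $W$ onto $Y$ by $P(y+tu)=y+ty_0$. Then $g(Px)=(Eg)(x)$ for all $g\in Y^*$ and $x\in W$, so $\|P\|=1$.

By the theorem of Ewald, Larman and Rogers, every nonzero $\ell\in W^*$ is a limit of functionals $\ell_j$ of the kind just considered. A subsequence of the corresponding projections converges, and its limit is a norm-one projection onto $\ker\ell$. By James' theorem, $W$ is an inner product space. □

For $k$-centra this gives the following extension of [15, Proposition 3.1], which is the case $k=3$.

**Corollary 3.3.** *Suppose that $\dim X\ge3$ and $X$ is not an inner product space. Let $n\ge4$ and $1\le k\le n$, with $(k,n,\dim X)\ne(4,4,3)$. Then there is a set $A$ of $n$ distinct points with $s_k(A)\cap\operatorname{co}(A)=\emptyset$.*

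**Proof.** The average of the $k$ largest absolute values of the coordinates is a symmetric norm on $\mathbb R^n$. It is a multiple of the $\ell_1$ norm only for $k=n$. Apply Theorem 3.3 and Remark 2.2. □

## 4. Concluding remarks

We end with two comments on Theorem 3.3.

**Remark 4.1.** Pakhrou's theorem [14] states that, for $\dim X\ge3$, the hull property for any one symmetric norm on $\mathbb R^3$ is equivalent to (i). With it, the statement of Theorem 3.3 holds for all $n\ge3$. In particular, the hull property for medians is not monotone in the number of points. In $\ell_p^3$, $1\le p<2$, it fails for three points, holds for four, and fails for every $n\ge5$.

**Remark 4.2.** The proof of Theorem 3.3 uses the hull property only through the hypothesis of Proposition 2.2, and therefore gives more. Suppose that $n\ge5$, or that $n=4$ and $\gamma$ is not a multiple of the $\ell_1$ norm. If $\dim X\ge3$ and $X$ is not an inner product space, then there are a two-dimensional subspace $Y$ and a family $A\in Y^n$ such that

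$$\min_{y\in Y}r_\gamma(A,y)>r_\gamma(A).$$

This condition is open in $Y^n$, so the points may be taken distinct. Such a set has no $\gamma$-center even in its affine hull.
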